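\documentclass[a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{One reaction coordinate is enough: scalar coordinates without hidden barriers for micro-macro sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling methods based on reaction coordinates rely on the absence of metastability inside the level sets of the coordinate. This property is normally assumed. We prove that a single scalar coordinate can achieve it for every generic potential whose critical points have at least two stable directions, whatever the number of wells and the network of transitions between them. The coordinate is a smooth function of the configuration alone, has nowhere vanishing gradient and is independent of the temperature. On each of its level sets, the potential has exactly one local minimum. For non-generic potentials, we give a necessary and sufficient condition for such a coordinate to exist. Below any energy cutoff, the conditional Gibbs measures then have a spectral gap that is uniform at low temperature, and micro-macro sampling has no Arrhenius slowdown. Moreover, the one-dimensional effective dynamics reproduces all metastable eigenvalues of the full dynamics, including their prefactors.
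\end{abstract}

\section{Introduction}\label{sec:intro}

A molecular system with potential energy $V:\R^d\to\R$ at inverse temperature $\beta$ has an equilibrium density proportional to $e^{-\beta V}$. This density is preserved by the overdamped Langevin dynamics
\begin{equation}\label{eq:langevin}
dX_t=-\nabla V(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t .
\end{equation}
If $V$ has $k$ local minima, then \eqref{eq:langevin} has $k-1$ relaxation times that are exponentially large in $\beta$ \cite{BGK,HKN}. Many sampling methods avoid these time scales with a reaction coordinate $\xi:\R^d\to\R^n$, where $n$ is small. The micro-macro Markov chain Monte Carlo method (mM-MCMC) of Vandecasteele and Samaey \cite{VS} first moves the value $z$ of $\xi$, and then reconstructs a configuration on the level set $\{\xi=z\}$. Umbrella sampling and adaptive biasing methods divide the work in a similar way.

This division only helps if the level sets are themselves easy to sample. A barrier inside a level set, known as a hidden barrier, brings back the exponential time scale. Accordingly, \cite{VS} takes a suitable coordinate as given. The rigorous analyses of adaptive biasing forces \cite{LRS}, effective dynamics \cite{LL,LLO,LZ} and umbrella sampling \cite{LSW} assume that $\nabla\xi$ has full rank and that the conditional measures satisfy a Poincar\'e or logarithmic Sobolev inequality. This leaves two basic questions. Does a coordinate without hidden barriers exist? If so, how large must $n$ be? The wells of a chain with $N$ torsion angles form an $N$-dimensional grid, which suggests that $n$ must grow with the system.

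In this manuscript, we show that generically $n=1$ suffices. We consider Morse potentials whose Hessian has at least two positive eigenvalues at every critical point, as happens in a molecule with two stiff bonds. We obtain three results.
\begin{itemize}
\item[(i)] There is a smooth $\xi:\R^d\to\R$ with $\nabla\xi\neq0$ such that $V$ has exactly one local minimum on each level set, provided that the saddles at which wells merge have distinct energies. When some of these energies coincide, we characterise exactly when such a $\xi$ exists (Theorem~\ref{thm:main}).
\item[(ii)] Below any energy cutoff, the dynamics constrained to the level sets of $\xi$ has a spectral gap bounded below independently of $z$ and of large $\beta$ (Theorem~\ref{thm:gap}). Reconstruction and biased sampling then take time $O(\beta)$, and mM-MCMC with explicit proposals converges at a rate independent of $\beta$ (Corollary~\ref{cor:samplers}).
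\item[(iii)] Below the same cutoff, the effective dynamics of this one coordinate reproduces all $k-1$ slow eigenvalues with relative error tending to zero (Theorem~\ref{thm:spectrum}).
\end{itemize}
These are existence results for a fixed potential. The construction uses all critical points of $V$, and the constants depend on $V$. We do not claim that $\xi$ is cheap to compute.

The idea is to flood the landscape, and to let $\xi(x)$ be the time at which $x$ is submerged. Water enters along a curve that visits all wells, and fills them one after another. A level set of $\xi$ is then a water surface. We shape it so that its only local minimum of $V$ is the point where it meets the curve.

Earlier existence results for reaction coordinates concern kinetics. The committor gives a scalar diffusion with exact mean first passage times between its level sets \cite{LV}. An effective dynamics reproduces an eigenvalue exactly if the eigenfunction factors through $\xi$ \cite{ZHS}, which can be ensured by using $k-1$ eigenfunctions as coordinates; see \cite{BMKS} for a related variational theory. These coordinates depend on $\beta$, and the results do not assert fast mixing inside level sets. Our flooding picture is related to metadynamics \cite{LP}, path collective variables \cite{BGP} and the progress index of \cite{BVC}.

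The closest mathematical work that we know is the elimination of definite folds from maps to surfaces by Saeki \cite{Sa} and by Gay and Kirby \cite{GK}. The latter also proceed level by level along a given Morse function. For the pair $(\xi,V)$, we must in addition keep one curve of minima that runs through all wells, and keep $\xi$ free of critical points. For the last requirement, we adapt the classical device of pushing critical points to infinity \cite{Ph}. The proof of (ii) is a version of the Lyapunov method of \cite{BBCG,MS}, and (iii) uses the localisation of one-forms from \cite{HS}.

Section~\ref{sec:setting} fixes the setting and states the existence theorem, and Section~\ref{sec:construction} constructs the coordinate. Section~\ref{sec:rates} derives the rates of convergence. Section~\ref{sec:examples} gives examples and shows that the assumption on the Hessian cannot be dropped. We conclude in Section~\ref{sec:conclusion}. One lemma is proved in Appendix~\ref{app:levels}.

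\section{Reaction coordinates and hidden barriers}\label{sec:setting}

We first describe the potentials that we consider (Section~\ref{subsec:potential}) and the measures attached to a coordinate (Section~\ref{subsec:measures}). Section~\ref{subsec:ideal} contains the existence theorem and the proof of its easy direction.

\subsection{The potential and its connecting saddles}\label{subsec:potential}

Throughout, $d\geq3$ and we assume the following.
\begin{itemize}
\item[(M)] $V$ is smooth and tends to $+\infty$ at infinity. It has finitely many critical points, all non-degenerate. At each of them, the Hessian has at least two positive eigenvalues.
\end{itemize}
The index of a critical point is the number of negative eigenvalues, and $k$ is the number of local minima. A critical point $p$ of index one is a \emph{connecting saddle} if its two descending branches lie in different components of $\{V<V(p)\}$. Critical points that are neither minima nor connecting saddles are called \emph{side saddles}.

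Let $G_c$ be the graph whose vertices are the components of $\{V<c\}$, with one edge for each connecting saddle of energy $c$. The \emph{path condition} is:
\begin{itemize}
\item[(P)] Every $G_c$ is a disjoint union of paths. That is, it has no multiple edges, no cycles and no vertex of degree three or more.
\end{itemize}
This condition only restricts saddles of exactly equal energy. It holds whenever the connecting saddles have distinct energies, and hence after an arbitrarily small perturbation of $V$.

\subsection{Conditional measures and effective dynamics}\label{subsec:measures}

Let $\xi:\R^d\to\R$ be smooth with $\nabla\xi\neq0$. We write $\Sigma(z)=\{\xi=z\}$, and $\nabla_\Sigma$ for the tangential gradient. The co-area measure $\delta_{\xi-z}$ is $|\nabla\xi|^{-1}$ times the surface measure on $\Sigma(z)$.

To avoid growth conditions, we confine the system to $D=\{V<E\}$, where $E$ is any number above all critical values. The coordinate that we construct works for all such $E$ simultaneously. The Gibbs measure and the reconstruction distributions are the probability measures
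\[
d\mu\propto \mathbf 1_D\,e^{-\beta V}dx,\qquad d\nu(\cdot|z)\propto \mathbf 1_D\,e^{-\beta V}\delta_{\xi-z},
\]
and $\mu_0$ is the law of $\xi$ under $\mu$. The dynamics \eqref{eq:langevin}, reflected at $\partial D$, has Dirichlet form
\[
\cE(g)=\beta^{-1}\int|\nabla g|^2d\mu .
\]
The effective dynamics of \cite{LL} is the scalar diffusion obtained by restricting this form to functions of $\xi$:
\begin{equation}\label{eq:eff}
\cE(G\circ\xi)=\beta^{-1}\int\sigma^2(z)\,G'(z)^2\,d\mu_0(z),\qquad \sigma^2(z)=\int|\nabla\xi|^2d\nu(\cdot|z).
\end{equation}

\subsection{Ideal reaction coordinates}\label{subsec:ideal}

We call $x\in\Sigma(z)$ an \emph{escape point} if it is not critical for $V|_{\Sigma(z)}$, or if it is critical and the Hessian of $V|_{\Sigma(z)}$ has a negative eigenvalue. A compact set of escape points remains such under $C^2$-small changes of $V$.

\begin{definition}
A smooth function $\xi:\R^d\to\R$ is \emph{ideal} for $V$ if $\nabla\xi\ne0$ everywhere, and every non-empty level set $\Sigma(z)$ consists of one non-degenerate local minimum $\gamma(z)$ of $V|_{\Sigma(z)}$ together with escape points.
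\end{definition}

In this case $\gamma(z)$ is the only local minimum on $\Sigma(z)$, and hence the global one. It depends smoothly on $z$ by the implicit function theorem. We write
\[
A(z)=V(\gamma(z))=\min_{\Sigma(z)}V
\]
for the zero-temperature free energy.

\begin{theorem}\label{thm:main}
Assume (M). An ideal reaction coordinate exists if and only if (P) holds. It can then be chosen such that the critical points of $V$ on the curve $\gamma$ are the minima and the connecting saddles, and such that at each connecting saddle both $\nabla\xi$ and $\gamma'$ are parallel to the unstable eigenvector of the Hessian of $V$.
\end{theorem}

\begin{proof}[Proof that (P) is necessary]
Let $\xi$ be ideal, let $C$ be a component of $\{V<c\}$, and let $z\in\xi(C)$. The minimum of $V$ over $\Sigma(z)\cap\overline C$ is attained in $C$, so it is attained at $\gamma(z)$. Hence
\begin{equation}\label{eq:disjoint}
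\text{different components of $\{V<c\}$ have disjoint images under $\xi$,}
\end{equation}
and these images are the open intervals $\gamma^{-1}(C)$.

Let $p$ be a connecting saddle of energy $c$ between $C$ and $C'$. Then $\xi(p)$ is the common endpoint of $\xi(C)$ and $\xi(C')$. By continuity $\gamma(\xi(p))\in\overline C\cap\overline{C'}$, so $A(\xi(p))=c$. Thus $p$ minimises $V$ on its level set, and $p=\gamma(\xi(p))$. The edges of $G_c$ therefore correspond to distinct common endpoints of disjoint intervals, which gives (P).
\end{proof}

\section{Construction of an ideal reaction coordinate}\label{sec:construction}

We now assume (M) and (P). Fix $E_0$ above all critical values and put $M=\{V\le E_0+2\}$. We build $\xi$ on $M$ in four steps, and extend it to $\R^d$ in Section~\ref{subsec:complete}.

Fix a Morse chart at each critical point, with coordinate axes tangent to eigenvectors of the Hessian. Fix also a gradient-like vector field that equals the Euclidean gradient in these charts. We use the usual description of how level sets change at a critical value \cite{Mi}.

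\subsection{A curve through all wells}\label{subsec:spine}

\begin{lemma}\label{lem:connected}
For every $c$ and every component $C$ of $\{V<c\}$, the regular points of $V$ in $\partial C$ form a connected manifold.
\end{lemma}

\begin{proof}
We argue by induction over the critical values. Suppose that the claim holds just below the critical value $c$. The points of such a level that flow into a critical point of energy $c$ and index $j$ form a sphere of codimension $d-j\ge2$. Removing these spheres does not disconnect a component of the level set, and the flow identifies what remains with the regular part of $\partial C$. This proves the claim at $c$.

Just above $c$, the level set consists of these connected pieces and one sphere $S^{d-j-1}$ for each critical point of energy $c$. This sphere is connected. It lies in the closure of the pieces that belong to the components $C$ adjacent to the critical point. So pieces join whenever their components do.
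\end{proof}

\begin{lemma}\label{lem:spine}
There are pairwise disjoint, properly embedded curves of the following two kinds.
\begin{itemize}
\item[(a)] One \emph{spine} $\Gamma:\R\to\R^d$. It passes through the minima at parameters $t_1<\dots<t_k$, and through the connecting saddles at parameters $t_{i+1/2}\in(t_i,t_{i+1})$. The function $a=V\circ\Gamma$ has no other critical points. Every component of every $\{V<c\}$ meets $\Gamma$ in exactly one interval. Near $\Gamma=\{y=0\}$ there are coordinates $(t,y)\in\R\times\R^{d-1}$ in which
\begin{equation}\label{eq:spinecoord}
V=a(t)+|y|^2 .
\end{equation}
\item[(b)] One \emph{ray} starting at each side saddle $p$. If $p$ has index $j$, there are coordinates $(s,v,w)\in\R\times\R^{d-j-1}\times\R^j$ near the ray $\{s\ge0,\ v=0,\ w=0\}$ in which
\begin{equation}\label{eq:raycoord}
V=V(p)+s^2+|v|^2-|w|^2 .
\end{equation}
\end{itemize}
Near critical points, these coordinates are the Morse charts, up to translations and reflections.
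\end{lemma}

\begin{proof}
We build the curves by increasing energy. At each regular level $c$, every component of $\{V\le c\}$ will contain one arc of the spine, with both ends on its boundary, and some initial segments of rays.

The boundary of a component is connected and has dimension at least two. Hence an isotopy can move any finite list of distinct points on it to any other such list. Running this isotopy while the energy increases through a regular range, we extend the curves disjointly and monotonically in $V$, so that their ends reach prescribed positions just below the next critical value $c$.

By (P), at most two connecting saddles of energy $c$ are adjacent to a given component. For each of them, send one end of the spine arc of that component to the descending branch of the saddle, and continue along this branch. Since $G_c$ is a union of paths, the arcs of components that merge are joined into a single arc. Send all other ends to points that do not flow into a critical point of energy $c$, and continue them along the flow. At each minimum of energy $c$, start a new arc along a coordinate axis. At each side saddle of energy $c$, start a ray along an ascending half-axis. Above the last critical value the sublevel set is connected, and we continue all ends to infinity.

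For the coordinates, choose along each curve a map $y$, respectively $(v,w)$, into $\R^{d-1}$. It should vanish on the curve, have rank $d-1$ there, and equal the transverse chart coordinates near the critical points. This is possible after reflecting a chart coordinate where necessary. Away from the critical points, $V$ has non-zero derivative along the curve. So \eqref{eq:spinecoord} and \eqref{eq:raycoord} can be solved for $t$ and $s$, and the solutions agree with the remaining chart coordinate near the critical points.
\end{proof}

Write $\rho=|y|^2$ and $\alpha=|w|^2$. For functions of $(t,\rho)$ we define
\[
J=\partial_t-a'(t)\,\partial_\rho .
\]
This operator differentiates along the levels of $V$, so that $JV=0$.

\subsection{Shaping the coordinate on the energy levels}\label{subsec:levels}

Fix an auxiliary Riemannian metric that is Euclidean in the coordinates $(s,v,w)$ near the rays. At regular points of $V$, let $\nabla_L$ and $\Delta_L$ be the gradient and the Laplace--Beltrami operator of the level set of $V$ for this metric. Both commute with multiplication by functions of $V$.

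\begin{lemma}\label{lem:f}
There are a smooth function $f$ on $M$, a tube $T=\{\rho\le\delta\}$ around the spine, and tubes around the rays, all disjoint, with the following properties in $M$.
\begin{itemize}
\item[(a)] On $T$, $f$ is a smooth function of $(t,\rho)$ with $Jf>0$.
\item[(b)] On each ray tube, $f=H(V,\alpha)$ with $H$ smooth and $\partial_\alpha H>0$.
\item[(c)] $\Delta_Lf>0$ at every regular point of $V$ outside $T$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:levels}. The three conditions are convex, so solutions for separate energy windows can be glued with a partition of unity in $V$.

Property (c) is what excludes hidden minima. Suppose that $d\xi=\ell\,dV\neq0$ at a point. The level sets $\Sigma$ of $\xi$ and $L$ of $V$ are then tangent, and $\xi-\ell V$ has a critical point. Restricting its Hessian to the common tangent space gives
\begin{equation}\label{eq:hess}
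\operatorname{Hess}(\xi|_L)=-\ell\,\operatorname{Hess}(V|_\Sigma).
\end{equation}
So the point is an escape point if $\ell>0$ and $\Delta_L\xi>0$. The next step arranges the sign of $\ell$.

\subsection{Flooding the wells in order}\label{subsec:flood}

\begin{lemma}\label{lem:flood}
There is a smooth function $\xi_0$ on $M$ with the following properties.
\begin{itemize}
\item[(a)] The critical points of $\xi_0$ are the side saddles of $V$.
\item[(b)] $\xi_0$ has positive derivative along the spine. Each point of the spine is a non-degenerate minimum of $V$ on its level set of $\xi_0$.
\item[(c)] Every point that is neither on the spine nor a side saddle is an escape point.
\item[(d)] On the ray tubes, locally $\xi_0=\Xi(V,\alpha)$ with $\partial_V\Xi>\partial_\alpha\Xi>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $N$ such that
\begin{itemize}
\item $N>|\partial_\rho f|$ on $T$;
\item $N>|\partial_VH|+\partial_\alpha H$ on the ray tubes;
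\item $|df|<N|dV|$ at all regular points of $V$ outside $T$.
\end{itemize}
The last requirement can be met near a side saddle because $|d\alpha|\le|dV|$ there, and elsewhere by compactness. We set
\begin{equation}\label{eq:xi0}
\xi_0=f+NV-\sum_{i=0}^{k-1}D_i\psi_i ,
\end{equation}
with constants $D_i\geq0$. The purpose of $\psi_i$ is to make $\xi_0$ increase on the branch of the spine that descends to $\Gamma(t_{i+1})$.

\emph{The functions $\psi_i$.} Let $1\le i\le k-1$ and $c_i=a(t_{i+1/2})$. Choose $0<\eta<\delta/3$ such that $(c_i,c_i+2\eta]$ contains no critical value and $c_i+2\eta<E_0$. Let $K_i$ be the component of $\{V<c_i+2\eta\}$ containing the saddle $\Gamma(t_{i+1/2})$. The disc $\{t=t_{i+1/2},\ \rho<2\eta\}$ is the cocore of the handle attached at this saddle. By (P), removing the corresponding edge disconnects its component of $G_{c_i}$. Hence the disc cuts $K_i$ into two parts. Let $K_i^-$ be the part on the side $t<t_{i+1/2}$.

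Choose smooth functions as follows.
\begin{itemize}
\item $\chi$ is non-increasing, equals $1$ up to $c_i+\eta$, and equals $0$ from $c_i+2\eta$ on.
\item $g_i=1$ up to $t_{i+1/2}$, $g_i=0$ from $t_{i+1}$ on, and $g_i'<0$ in between.
\item $\tilde a$ is defined on $[t_{i+1/2},t_{i+1}]$ and equals $a$ near $t_{i+1/2}$. It satisfies $a'\le\tilde a'\le0$ and $\tilde a\ge c_i-\eta$.
\end{itemize}
Define
\[
\psi_i=\begin{cases}
\chi(V)&\text{on }K_i^-,\\
g_i(t)\,\chi(\tilde a(t)+\rho)&\text{on }T\cap\{t_{i+1/2}\le t\le t_{i+1}\},\\
0&\text{elsewhere.}
\end{cases}
\]
The first two regions are disjoint. Near the closed disc, $\psi_i=g_i(t)\chi(V)$. The second expression vanishes for $\rho\ge3\eta$. Hence $\psi_i$ is smooth. On the second region,
\[
J\psi_i=g_i'\chi+g_i\,\chi'\,(\tilde a'-a')\le0 ,
\]
and $J\psi_i=0$ on the rest of $T$.

For $i=0$, let $\psi_0=g_0(t)\chi_0(\rho)$ on $T$ and $\psi_0=0$ elsewhere. Here $g_0'<0$ for $t<t_1$ and $g_0=0$ for $t\ge t_1$. The cutoff $\chi_0$ is non-increasing, equals $1$ near $0$, and vanishes for $\rho\ge\delta/2$. Since $a'<0$ for $t<t_1$, we have $J\psi_0=g_0'\chi_0-a'g_0\chi_0'\le0$.

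For any choice of the $D_i\geq0$, two facts follow.
\begin{itemize}
\item On $T$, $\xi_0$ is a function of $(t,\rho)$ with $J\xi_0\geq Jf>0$.
\item Outside $T$, locally $\xi_0=f+R(V)$ with $R'\ge N$.
\end{itemize}

\emph{The constants $D_i$.} At a point of the spine with $a'\ge0$, we have
\[
\partial_t(f+NV)=Jf+a'\,(\partial_\rho f+N)>0,\qquad \partial_t\psi_i\le0\quad\text{for all } i.
\]
So $\partial_t\xi_0>0$ there, whatever the $D_i$. It remains to treat the descending branches. On the spine, $\partial_t\psi_i<0$ in the interior of the branch that descends to $t_{i+1}$, and $\psi_i=0$ for $t\ge t_{i+1}$.

We choose $D_{k-1},D_{k-2},\dots,D_0$ in this order. When we choose $D_i$, the derivative is already positive near those ends of the branch where $a'=0$. The rest of the branch is compact in $M$, so a large $D_i$ makes the derivative positive on the whole branch. The later choices do not affect this branch. Hence $\partial_t\xi_0>0$ along the spine.

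\emph{Verification.} Near a point of the spine, the level set of $\xi_0$ is a graph $t=t(\rho)$. On it,
\[
\frac{dV}{d\rho}=1-a'\,\frac{\partial_\rho\xi_0}{\partial_t\xi_0}=\frac{J\xi_0}{\partial_t\xi_0}>0,
\]
which proves (b).

At a point of $T$ with $y\ne0$, we have $dV\neq0$. The field $2\rho\,\partial_t-a'(t)\,y\cdot\nabla_y$ annihilates $V$ and maps $\xi_0$ to $2\rho J\xi_0>0$. So $d\xi_0$ and $dV$ are independent, and the point is an escape point.

At a regular point of $V$ outside $T$, we have $d\xi_0=df+R'\,dV\ne0$. If $d\xi_0=\ell\,dV$, then $\ell>0$ by the choice of $N$, and $\Delta_L\xi_0=\Delta_Lf>0$. By \eqref{eq:hess}, this is an escape point too.

Finally, (d) follows from Lemma~\ref{lem:f}(b) and the choice of $N$. It shows that $d\xi_0=0$ at the side saddles. This proves (a) and (c).
\end{proof}

\subsection{Removing the critical points of the coordinate}\label{subsec:remove}

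We now raise the potential along each ray, until the critical point of $\xi_0$ has left the sublevel set $\{V\le E_0+1\}$. We do so in such a way that the new potential is the old one in different coordinates.

\begin{lemma}\label{lem:remove}
There is a smooth function $\xi_1$ without critical points on $\{V\le E_0+1\}$ that equals $\xi_0$ near the spine, and for which every point off the spine is an escape point.
\end{lemma}

\begin{proof}
We describe the modification in the tube of one side saddle $p$. It is carried out in all ray tubes at once. Fix a cutoff $0\le\zeta\le1$, supported in the tube and equal to $1$ on a thinner tube around the ray. For small $\varepsilon\in(0,1)$, choose smooth functions $\varphi,b\geq0$ as follows.
\begin{itemize}
\item $\varphi$ is non-increasing, $\varphi(s)=\varepsilon/2-s$ for $s\le\varepsilon/4$, and $\varphi(s)=0$ for $s\ge\varepsilon$.
\item $b$ is convex and non-increasing on $[0,\infty)$, vanishes on $[\varepsilon,\infty)$, and satisfies $b(\varepsilon/2)\ge E_0+2-V(p)$.
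\end{itemize}
Put
\[
B=b\big(|v|^2+|w|^2+\varphi(s)\big).
\]
Its support lies in $\{s\ge-\varepsilon/2,\ |v|^2+|w|^2\le\varepsilon\}$. For small $\varepsilon$, this set lies in the interior of $\{\zeta=1\}$.

\emph{Step 1: the critical points of $V+\theta B$, for $0\le\theta\le1$.} The $w$-gradient is $2w(-1+\theta b')$, so $w=0$ at a critical point in the tube. If $v\ne0$, then $\theta b'=-1$. In that case $s>-\varepsilon/2$, and the $s$-derivative equals $2s-\varphi'(s)>0$. So $v=0$ as well.

On the $s$-axis, consider $h_\theta(s)=s^2+\theta\, b(\varphi(s))$. We have $h_\theta'>0$ for $s>0$, $h_\theta''\ge2$ for $s\le\varepsilon/4$, and $h_\theta'(-\varepsilon/2)<0$. So there is exactly one critical point $s_\theta\in(-\varepsilon/2,0]$, and it depends smoothly on $\theta$. There $\theta b'=2s_\theta>-1$. The Hessian of $V+\theta B$ is therefore positive definite in $(s,v)$ and negative definite in $w$. The critical value is $V(p)+e(\theta)$, where $e(0)=0$ and $0\le e(\theta)\le h_\theta(-\varepsilon/2)=\varepsilon^2/4$.

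\emph{Step 2: change of coordinates.} Let
\[
V_\theta=V+\theta B-e(\theta)\zeta .
\]
On the closure of $\{0<\zeta<1\}$ in $M$, this is a $C^2$-small perturbation of $V$. For small $\varepsilon$, it has no critical points there, and all points there remain escape points. Thus $V_\theta$ has exactly one critical point in the tube. It is non-degenerate and has the constant value $V(p)$.

Consequently $\partial_\theta V_\theta$ vanishes at this point. The components of $\nabla V_\theta$ are local coordinates there, so by Hadamard's lemma the equation
\[
\partial_\theta V_\theta+Z_\theta\cdot\nabla V_\theta=0
\]
has a smooth local solution $Z_\theta$. It also has one near every regular point. A partition of unity gives a solution on $M\times[0,1]$ that vanishes near the spine and the critical points on it.

The sets $\{V_\theta\le E_0+1\}$ are compact and lie in the interior of $M$. As in Moser's argument \cite{Mo}, the flow of $Z_\theta$ gives a diffeomorphism
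\[
\Phi:\{V\le E_0+1\}\to\{V_1\le E_0+1\},\qquad V_1\circ\Phi=V ,
\]
which is the identity near the spine. Put $\xi_1=\xi_0\circ\Phi$. On the ray, $\varphi\le\varepsilon/2$ and hence $V_1>E_0+1$. So the image of $\Phi$ misses the ray, and in particular misses $p$. It follows that $\xi_1$ has no critical points.

\emph{Step 3: no new minima.} It remains to show that each point of $\{\zeta=1\}$ off the ray is an escape point for the pair $(V_1,\xi_0)$. By Lemma~\ref{lem:flood}(d), the level set of $\xi_0$ through such a point is locally given by $V=\vartheta(\alpha)$, with $-1<\vartheta'<0$. By \eqref{eq:raycoord}, this equation reads
\[
s^2+|v|^2=Q(\alpha),\qquad Q(\alpha)=\alpha+\vartheta(\alpha)-V(p),\qquad Q'>0 .
\]
On this level set,
\begin{equation}\label{eq:V1}
V_1=\vartheta(\alpha)+b\big(Q(\alpha)+\alpha+\varphi(s)-s^2\big)-e(1).
\end{equation}
At fixed $s$, the right-hand side has strictly negative derivative in $\alpha$. There are three cases.
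\begin{itemize}
\item If $v\ne0$, vary $w$ at fixed $s$, and adjust $|v|$ to stay on the level set. By \eqref{eq:V1}, $V_1$ has a non-zero first derivative if $w\ne0$, and a negative second derivative if $w=0$.
\item If $v=0$ and $w\ne0$, move $v$ away from $0$ at fixed $s$, and adjust $|w|$. This is possible because $d-j-1\ge1$. Then $\alpha$ increases quadratically, so $V_1$ has a negative second derivative.
\item If $v=0$ and $w=0$, then $s<0$. Move $w$ away from $0$, keeping $v=0$ and $s=-\sqrt{Q(\alpha)}$. Then $\alpha+\varphi(s)$ increases, so $B$ does not increase, while $\vartheta(\alpha)$ decreases quadratically.
\end{itemize}
In each case the point is an escape point.
\end{proof}

\subsection{The complete construction}\label{subsec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}, sufficiency]
The potential has no critical values in $[E_0,\infty)$. Reparametrising the flow lines therefore gives a diffeomorphism $\Psi:\R^d\to\{V<E_0+1\}$ that is the identity on $\{V\le E_0\}$ and satisfies $V\circ\Psi=\kappa(V)$ with $\kappa'>0$. Put $\xi=\xi_1\circ\Psi$.

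Escape points and non-degenerate minima are preserved by diffeomorphisms and by increasing reparametrisations of $V$. So $\nabla\xi\neq0$, the points of $\Psi^{-1}(\Gamma)$ are non-degenerate minima on their level sets, and all other points are escape points. Every non-empty level set carries a minimiser of $V$, which must lie on this curve. Since $\xi$ is strictly increasing along the curve, each level set meets it exactly once. Hence $\xi$ is ideal, and $\gamma$ parametrises $\Psi^{-1}(\Gamma)$.

At a connecting saddle, $\gamma$ is tangent to the $t$-axis and $d\xi$ is a multiple of $dt$. By the choice of Morse charts, the $t$-axis is tangent to the unstable eigenvector, and $\ker dt$ is its orthogonal complement.
\end{proof}

\section{Rates of convergence at low temperature}\label{sec:rates}

From now on, $\xi$ is the coordinate of Theorem~\ref{thm:main}. We bound the relaxation time on its level sets (Section~\ref{subsec:gap}), apply the bound to samplers (Section~\ref{subsec:samplers}), and compute the slow spectrum of the effective dynamics (Section~\ref{subsec:spectrum}). Positive constants $c$ and $C$ may depend on $V$, $\xi$, $E$ and other fixed choices, but not on $z$ or $\beta$. Throughout, $\beta$ is sufficiently large.

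By the Morse lemma with parameters, there are coordinates $(z,u)$ near $\gamma$, for $z$ in a neighbourhood of the compact interval $\xi(\overline D)$, in which
\[
\xi=z,\qquad V=A(z)+|u|^2,\qquad dx=\omega(z,u)\,dz\,du ,
\]
with $\omega$ smooth and positive. Fix a small $r>0$ and let $\mathcal B=\{|u|<r\}$. The set $\mathcal B\cap D\cap\Sigma(z)$ is a ball in $u$. Let $\cN_z$ be the probability measure proportional to $e^{-\beta|u|^2}du$ on this ball, and put
\[
\bar g(z)=\int g\,d\cN_z .
\]

\subsection{Relaxation on the level sets}\label{subsec:gap}

\begin{theorem}\label{thm:gap}
For every $z\in\xi(D)$ and every smooth $g$,
\begin{equation}\label{eq:gap}
\Var_{\nu(\cdot|z)}(g)\le\int\big(g-\bar g(z)\big)^2d\nu(\cdot|z)\le\frac C\beta\int|\nabla_\Sigma g|^2\,d\nu(\cdot|z).
\end{equation}
\end{theorem}

The constrained Langevin dynamics is the reversible diffusion on $\Sigma(z)\cap D$ with Dirichlet form $\beta^{-1}\int|\nabla_\Sigma g|^2d\nu(\cdot|z)$. The theorem says that its spectral gap is at least $1/C$. This is the same order as in a single harmonic well.

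\begin{proof}
\emph{Step 1: a Hardy inequality.} If $Y$ is a smooth vector field with $Y\cdot\nabla V\ge0$, then
\begin{equation}\label{eq:hardy}
\int|\nabla g|^2d\mu\ge\int\big(\beta\,Y\cdot\nabla V-\dv Y-|Y|^2\big)g^2\,d\mu .
\end{equation}
To see this, replace $\mathbf 1_D$ by a smooth non-increasing cutoff of $V$, expand $\int|\nabla g-gY|^2d\mu\ge0$, and integrate by parts. The term containing the derivative of the cutoff has the favourable sign. Then let the cutoff increase to $\mathbf 1_D$.

If also $Y\cdot\nabla\xi=0$, then \eqref{eq:hardy} holds with $\nu(\cdot|z)$ and $\nabla_\Sigma$ in place of $\mu$ and $\nabla$. Indeed, $\int\dv Z\,\delta_{\xi-z}=0$ for every compactly supported field $Z$ tangent to the level sets. This follows from the co-area formula and the divergence theorem for $h(\xi)Z$, with $h$ arbitrary.

\emph{Step 2: a tangent field.} Every point of the compact set $\overline D\setminus\mathcal B$ is an escape point. Near it, choose coordinates $(z,x_1,\dots,x_{d-1})$ with $\partial_1V\ne0$ or $\partial_1^2V<0$. The field $X_i=(\partial_1V)\,\partial_1$ is tangent to the level sets, and
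\[
X_i\cdot\nabla V=(\partial_1V)^2,\qquad \dv X_i=\partial_1^2V+O(|\partial_1V|).
\]
In either case, on a small neighbourhood,
\begin{equation}\label{eq:field}
|X_i|^2\le C\,X_i\cdot\nabla V,\qquad \dv X_i\le-c+C\,X_i\cdot\nabla V .
\end{equation}
Take finitely many such neighbourhoods and cutoffs $\phi_i$ supported in them, with $\sum\phi_i^2\le1$ everywhere and equality on $\overline D\setminus\mathcal B$. Put $X=\sum\phi_i^2X_i$. By Young's inequality,
\[
\sum_i2\phi_i\,\nabla\phi_i\cdot X_i\le\frac c2+C\sum_i\phi_i^2|X_i|^2 .
\]
Hence, with new constants, $X$ satisfies the first inequality in \eqref{eq:field} everywhere and the second on $\overline D\setminus\mathcal B$. On $\mathcal B$, we have $\dv X\le C$.

\emph{Step 3: conclusion.} Apply the level set version of \eqref{eq:hardy} with $Y=\kappa\beta X$, where $\kappa>0$ is small and fixed. For large $\beta$, the weight on the right-hand side is at least $\kappa\beta(c\,\mathbf 1_{\mathcal B^c}-C\,\mathbf 1_{\mathcal B})$. Therefore
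\[
\int g^2d\nu(\cdot|z)\le\frac C\beta\int|\nabla_\Sigma g|^2d\nu(\cdot|z)+C\int_{\mathcal B}g^2d\nu(\cdot|z).
\]
We use this for $g-\bar g(z)$. The Gaussian weight $e^{-\beta|u|^2}$ on any ball has Poincar\'e constant at most $1/(2\beta)$, by convexity \cite{BGL}. The density $\omega$ and the metric are uniformly comparable to the Euclidean ones in $u$. So the last term is at most $C\beta^{-1}\int|\nabla_\Sigma g|^2d\nu(\cdot|z)$.
\end{proof}

\subsection{Consequences for micro-macro and biased sampling}\label{subsec:samplers}

Fix $E'<E$ above all critical values, and put
\[
I=\{A\le E'\},\qquad \Omega=D\cap\xi^{-1}(I).
\]
Then $I=\xi(\{V\le E'\})$ is a compact interval, and $\Omega\supset\{V\le E'\}$. Take $r^2<E-E'$, so that $\cN_z$ is the same measure in $u$ for all $z\in I$. By Jensen's inequality,
\begin{equation}\label{eq:derivative}
\bar g'(z)^2\le\int|\partial_zg|^2\,d\cN_z,\qquad z\in I .
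\end{equation}
By compactness and uniqueness of the minimiser, $V-A\circ\xi\ge c$ on $\overline\Omega\setminus\mathcal B$. Laplace's method therefore gives, uniformly on $I$,
\begin{equation}\label{eq:laplace}
\int_De^{-\beta V}\delta_{\xi-z}=(1+o(1))\,\omega(z,0)\,(\pi/\beta)^{(d-1)/2}e^{-\beta A(z)} .
\end{equation}
In particular, $\cN_z\le C\nu(\cdot|z)$.

We define the relaxation time of a probability measure $m$ as $\tau(m)=\sup_g\Var_m(g)/(\beta^{-1}\int|\nabla g|^2dm)$.

\begin{corollary}\label{cor:samplers}
Let $\nu^{\rm flat}(\cdot|z)$ be the normalised restriction of $\delta_{\xi-z}$ to $D$.
\begin{itemize}
\item[(i)] For $z\in I$ and $0<\epsilon<1$, the constrained dynamics started from $\nu^{\rm flat}(\cdot|z)$ is within $\epsilon$ of $\nu(\cdot|z)$ in total variation after time $C(\beta+\log(1/\epsilon))$.
\item[(ii)] For a continuous bias $W:I\to\R$, let $m_d\propto e^{-\beta(V+W\circ\xi)}dx$ on $\Omega$ and $m_1\propto e^{-\beta(A+W)}dz$ on $I$. With $C$ independent of $W$,
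\[
C^{-1}\tau(m_1)\le\tau(m_d)\le C\,(1+\tau(m_1)).
\]
In particular, $\tau(m_d)\le C\beta$ for the flattening bias $W=-A$. For an umbrella window $W=K(z-z_0)^2/2$ with $K\ge1+\max_I|A''|$, we have $\tau(m_d)\le C$.
\item[(iii)] Run the mM-MCMC algorithm of \cite{VS} with target $\mu(\cdot|\Omega)$. Draw macroscopic proposals independently from the approximate marginal $\bar\mu_0\propto e^{-\beta A}\mathbf 1_I$, and reconstruct from $\bar\nu(\cdot|z)=\frac12\cN_z+\frac12\nu^{\rm flat}(\cdot|z)$. From any initial state, the total variation error after $n$ steps is at most $(1-c)^n$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The initial density with respect to $\nu(\cdot|z)$ is at most $e^{\beta(E-\min V)}$. By Theorem~\ref{thm:gap}, its $L^2$ distance to $1$ decays at rate at least $1/C$.

(ii) The conditional measures of $m_d$ are still $\nu(\cdot|z)$. By \eqref{eq:laplace}, its marginal is comparable to $m_1$, with constants independent of $W$. For the upper bound, write
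\[
\Var_{m_d}(g)\le2\int(g-\bar g\circ\xi)^2dm_d+2\Var_{m_d}(\bar g\circ\xi).
\]
Bound the first term by \eqref{eq:gap}. Bound the second by the definition of $\tau(m_1)$, \eqref{eq:derivative} and $\cN_z\le C\nu(\cdot|z)$. For the lower bound, test with functions of $\xi$. In the two special cases, $m_1$ is uniform, respectively has a potential with second derivative at least $\beta$.

(iii) Macroscopic proposals are always accepted. The chain is therefore an independence sampler with proposal $\bar\mu_0\,\bar\nu$. By \eqref{eq:laplace}, the target marginal is at most $C\bar\mu_0$, and $\nu(\cdot|z)\le C\cN_z$ on $\mathcal B$. Outside $\mathcal B$, the density of $\nu(\cdot|z)$ with respect to $\nu^{\rm flat}(\cdot|z)$ is at most $C\beta^{(d-1)/2}e^{-c\beta}\le C$. So the target is at most $C$ times the proposal. An independence sampler with this property has total variation error at most $(1-1/C)^n$ \cite{MT}.
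\end{proof}

\subsection{The slow spectrum of the effective dynamics}\label{subsec:spectrum}

Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\cE$ in $L^2(\mu)$. Let $\lambda_j^{\rm eff}$ be those of the effective dynamics, that is, the min-max values of \eqref{eq:eff} over Lipschitz functions $G$.

\begin{theorem}\label{thm:spectrum}
For $j=2,\dots,k$,
\[
\lim_{\beta\to\infty}\frac{\lambda_j^{\rm eff}}{\lambda_j}=1 .
\]
\end{theorem}

The eigenvalues $\lambda_2,\dots,\lambda_k$ are the metastable rates described by the Eyring--Kramers law \cite{BGK,HKN}. The theorem says that one scalar diffusion reproduces all of them, with the correct prefactors. The proof does not use that law.

\begin{proof}
The min-max principle gives $\lambda_j\le\lambda_j^{\rm eff}$. Testing with $k$ disjointly supported cutoffs around the minima gives $\lambda_k\le e^{-c\beta}$. Let $g$ lie in the span of the first $j$ eigenfunctions, with $\|g\|=1$ in $L^2(\mu)$. Let $G=\bar g$ on $I$, extended by constants outside $I$. We compare the Rayleigh quotients of $G\circ\xi$ and $g$. All error terms below are uniform in $g$.

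\emph{Step 1: the norm.} Taking $Y=\kappa\beta\nabla V$ in \eqref{eq:hardy} gives, for $0<\kappa<1$ and smooth $h$,
\begin{equation}\label{eq:ground}
\cE(h)\ge\int\big(\kappa(1-\kappa)\beta|\nabla V|^2-\kappa\Delta V\big)h^2\,d\mu .
\end{equation}
Since $|\nabla V|\ge c$ on $D\setminus\Omega$, this yields $\int_{D\setminus\Omega}g^2d\mu\le C/\beta$. By \eqref{eq:gap}, we have $\int_\Omega(g-G\circ\xi)^2d\mu\le C\cE(g)=o(1)$. Hence $\|G\circ\xi\|\ge1-o(1)$. In particular, the linear map $g\mapsto G$ is injective for large $\beta$.

\emph{Step 2: the energy.} Fix $\epsilon>0$. By \eqref{eq:laplace}, we can choose $r$ so small that $\cN_z\le(1+\epsilon)\nu(\cdot|z)$ for large $\beta$. Moreover, $\sigma^2(z)\to|\nabla\xi(\gamma(z))|^2$ uniformly on $I$.

At a connecting saddle, $\partial_z=\gamma'$ is parallel to $\nabla\xi$ and $d\xi(\gamma')=1$. So $|\nabla\xi|\,|\partial_z|=1$ there. Hence, for large $\beta$, we have $\sigma^2|\partial_z|^2\le1+\epsilon$ on a fixed neighbourhood $U$ of these saddles, and $\sigma^2|\partial_z|^2\le C$ on $\mathcal B\cap\Omega$. With \eqref{eq:eff} and \eqref{eq:derivative}, we find
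\begin{equation}\label{eq:energy}
\cE(G\circ\xi)\le(1+\epsilon)^2\,\cE(g)+\frac C\beta\int_{(\mathcal B\cap\Omega)\setminus U}|\nabla g|^2d\mu .
\end{equation}

\emph{Step 3: the gradient concentrates at the saddles.} The only critical points of $V$ in the closure of $(\mathcal B\cap\Omega)\setminus U$ are minima. Choose $\chi\in C_c^\infty(D)$ equal to $1$ on this set, with no other critical points in its support.

Let $g_i$ be one of the first $j$ eigenfunctions and $F=\nabla g_i$. Write $\mathcal L=\beta^{-1}\Delta-\nabla V\cdot\nabla$. Differentiating the eigenvalue equation gives $-\mathcal LF+(\nabla^2V)F=\lambda_iF$. Multiplying by $\chi^2F$ and integrating, we obtain
\[
\cE(\chi F)+\int\chi^2F\cdot(\nabla^2V)F\,d\mu=\lambda_i\|\chi F\|^2+\beta^{-1}\int|\nabla\chi|^2|F|^2d\mu .
\]
Apply \eqref{eq:ground} to the components of $\chi F$. Choose $\kappa$ so small that $\nabla^2V-\kappa\,\Delta V\,\mathrm{Id}\ge c\,\mathrm{Id}$ near the minima. On the rest of $\supp\chi$, the term $\kappa(1-\kappa)\beta|\nabla V|^2$ dominates for large $\beta$. So the left-hand side is at least $c\|\chi F\|^2$. Since $\lambda_i\to0$,
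\[
\|\chi\nabla g_i\|^2\le\frac C\beta\,\|\nabla g_i\|^2 .
\]
The gradients $\nabla g_i$ are orthogonal in $L^2(\mu)$, so the same bound holds for $g$, with $C$ replaced by $kC$. The last term in \eqref{eq:energy} is therefore at most $C\beta^{-1}\cE(g)$.

Steps 1--3 and the min-max principle give $\lambda_j^{\rm eff}\le((1+\epsilon)^2+o(1))\lambda_j$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Illustrations}\label{sec:examples}

We consider three examples. All proofs above apply without change on $\mathbb T^N\times\R^m$, the natural space for models in internal coordinates.

\subsection{A chain with many torsion angles}

Let
\[
V(\phi,x)=\sum_{i=1}^NU_i(\phi_i)+\frac{|x|^2}{2\varepsilon},\qquad \phi\in\mathbb T^N,\quad x\in\R^m,\quad m\ge2,
\]
where each $U_i$ is a Morse function with three wells. Then (M) holds, and there are $3^N$ minima. For generic $U_i$ the critical values of $V$ are distinct, so (P) holds. Consequently, a single scalar coordinate leaves no hidden barrier, and its effective dynamics reproduces all $3^N-1$ slow rates. The curve $\gamma$ must visit every well, so the constants cannot be expected to be uniform in $N$.

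\subsection{Symmetric torsion potentials}

Take each $U_i$ to be the butane torsion potential used in \cite{VS}. It has one trans well, two gauche wells, two equal trans--gauche barriers and one higher barrier.

For $N=1$, the graph at the trans--gauche barrier is the path gauche--trans--gauche, and (P) holds. For $N=2$, the all-trans well has four connecting saddles of equal energy. Thus (P) fails, and no ideal coordinate exists.

This obstruction is not robust. For any $\eta>0$, choose $\tilde V$ satisfying (M) and (P) with $|V-\tilde V|\le\eta$, and let $\xi$ be ideal for $\tilde V$. Bounded perturbation of \eqref{eq:gap} shows that the conditional measures of $e^{-\beta V}$ on $\{\tilde V<E\}$ have spectral gap at least $c\,e^{-2\eta\beta}$. The same argument applies to every potential that satisfies (M). Its hidden barriers can therefore be made arbitrarily low.

\subsection{A well inside a crater}

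The assumption on the Hessian in (M) cannot be dropped. Suppose that there are concentric spheres $S_1$ inside $S_2$ in $\R^d$, with centre $x_0$, and a level $c$ such that
\[
V(x_0)<c,\qquad V>c\ \text{ on }S_1,\qquad V<c\ \text{ on }S_2 .
\]
These conditions are open, and they force a local maximum inside $S_2$ for a Morse function $V$.

Let $\nabla\xi\ne0$. The component of the level set through $x_0$ is unbounded, since otherwise it would enclose an extremum of $\xi$. It therefore meets $S_2$. Thus two different components of $\{V<c\}$ share a value of $\xi$. This contradicts \eqref{eq:disjoint}, whose proof did not use the assumption on the Hessian. So no ideal coordinate exists, even for generic $V$ of this form.

\section{Conclusion and outlook}\label{sec:conclusion}

For Morse potentials with two stable directions at each critical point, we determined when a scalar reaction coordinate without hidden barriers exists. The only obstruction is a coincidence between saddle energies. The coordinate does not depend on the temperature. It removes the Arrhenius factor from reconstruction and from biased sampling, and its effective dynamics retains the whole slow spectrum. For such potentials, multi-dimensional coordinates are thus a matter of simplicity and of the size of the constants, and are not forced by the topology of the landscape.

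Three questions remain open. The first is quantitative: how do the best constants in Theorem~\ref{thm:gap} and Corollary~\ref{cor:samplers} depend on the number of coordinates and the number of wells? The second is whether the Poincar\'e inequality can be strengthened to a logarithmic Sobolev inequality on the uncut level sets. The third is to extend the characterisation to potentials with local maxima, where craters give an additional obstruction.

\appendix

\section{Proof of Lemma~\ref{lem:f}}\label{app:levels}

Call a function $u$ \emph{good} at a regular point of $V$ if $\nabla_Lu\ne0$ or $\Delta_Lu>0$ there. We have
\begin{equation}\label{eq:exp}
\Delta_Le^{\Lambda u}=\Lambda e^{\Lambda u}\big(\Delta_Lu+\Lambda|\nabla_Lu|^2\big).
\end{equation}
So if $u$ is good on a compact set of regular points, then $\Delta_Le^{\Lambda u}>0$ there for all large $\Lambda$. This is the convexification familiar from Carleman weights.

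\paragraph{Step 1: local models.}
Near the spine and off it, $\nabla_Lt\ne0$, because $Jt=1$.

Near a ray of a side saddle $p$ of index $j$, put $\varrho^2=s^2+|v|^2+|w|^2$ and $h=V-V(p)$. Then $\alpha=(\varrho^2-h)/2$. The unit normal to the level set is $n=(s,v,-w)/\varrho$, with $\dv n=(d-2j)/\varrho-h/\varrho^3$. Using $\Delta_Lu=\Delta u-\nabla^2u(n,n)-(\dv n)\,\partial_nu$, we get, away from $p$,
\[
\Delta_L\alpha=(d-1)-(d-2j)\frac h{\varrho^2}+\frac{h^2}{\varrho^4}\ge1 ,
\]
since $|h|\le\varrho^2$ and $|d-2j|\le d-2$.

Thus every function of $t$ with positive derivative is good near the spine, off the spine itself. Every convex function of $\alpha$ with positive derivative has $\Delta_L>0$ near the rays.

\paragraph{Step 2: one piece of one level.}
Fix $c$ and a component $C$ of $\{V<c\}$. It meets the spine in an interval $(t_-,t_+)$. Let $P$ be $\partial C$ with the spine and the rays removed. These curves contain all critical points and meet $\partial C$ in finitely many points. By Lemma~\ref{lem:connected}, $P$ is a connected non-compact manifold. Near $\Gamma(t_+)$, it is a collar
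\[
\{t_+-\epsilon<t<t_+,\ |y|^2=c-a(t)\},
\]
which we call the \emph{outlet}. This description holds both when $\Gamma(t_+)$ is a regular point and when it is a connecting saddle.

Choose a smooth $u$ on $P$ that equals $t$ near the spine and $\alpha$ near the rays. Shrink the outlet so that $u=t$ on it. By Step 1, the set $K$ where $u$ is not good is compact and disjoint from the outlet. Choose a non-empty open set $O$ whose closure is a compact subset of the outlet.

We first construct $W\in C_c^\infty(P)$ such that
\begin{equation}\label{eq:W}
\Delta_LW\ge0\ \text{ outside }O,\qquad \Delta_LW>0\ \text{ on }K .
\end{equation}
Take a compact connected domain $P_0\subset P$ with smooth boundary that contains $K\cup\overline O$ in its interior. Take a non-zero bump function $\phi\ge0$ supported in $O$. Solve $-\Delta_LF_0=\phi$ and $-\Delta_LF_1=1$ on $P_0$, with zero boundary values. By the strong maximum principle and Hopf's lemma, $F=\Lambda_0F_0-F_1$ is positive in the interior of $P_0$ for large $\Lambda_0$. Outside $O$, we have $\Delta_LF=1$. Let $\Theta$ be smooth and convex, equal to zero on $(-\infty,\epsilon']$, with $\Theta'>0$ on $(\epsilon',\infty)$. Here $\epsilon'>0$ is smaller than all values of $F$ on $K$. Then $W=\Theta(F)$, extended by zero, satisfies \eqref{eq:W}.

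Let $K'$ be a relatively compact open neighbourhood of $K$ with $\Delta_LW>0$ on $\overline{K'}$. By \eqref{eq:exp}, we have $\Delta_Le^{\Lambda_1u}>0$ on $\supp W\setminus K'$ for all large $\Lambda_1$. We use the same $\Lambda_1$ for all components $C$ at level $c$. For large $\Lambda_2$, the function $e^{\Lambda_1u}+\Lambda_2W$ then has $\Delta_L>0$ on $\supp W\setminus O$.

To repair the set $O$, we add a non-decreasing function $S(t)$ on the outlet, extended by zero to the rest of $P$. Choose $t_+-\epsilon<t'<t''<t_+$ such that $t>t'$ on $\overline O$, and $t<t''$ on the part of $\overline O\cup\supp W$ in the outlet. Let $S=0$ for $t\le t'$. On $[t',t'']$, let $S'$ be $e^{\Lambda_3t}$ times a smooth non-decreasing function that vanishes to infinite order at $t'$ and is positive afterwards. Let $S$ be constant near $t_+$. For large $\Lambda_3$,
\[
\Delta_LS=S''|\nabla_Lt|^2+S'\Delta_Lt>0\qquad\text{for } t'<t\le t'' .
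\]
Hence, for large $\Lambda_4$, the function
\[
u_C=e^{\Lambda_1u}+\Lambda_2W+\Lambda_4S
\]
has $\Delta_Lu_C>0$ on $\supp W$. Outside $\supp W$, it is either a function of $t$ with positive derivative on the outlet, or equal to $e^{\Lambda_1u}$ at a point outside $K$. So $u_C$ is good on all of $P$. It equals $e^{\Lambda_1\alpha}$ near the rays, $e^{\Lambda_1t}$ near $\Gamma(t_-)$, and $e^{\Lambda_1t}+\kappa_C$ near $\Gamma(t_+)$, for a constant $\kappa_C$.

\paragraph{Step 3: one energy window.}
Order the components $C_1,C_2,\dots$ of $\{V<c\}$ along the spine, and add $\kappa_{C_1}+\dots+\kappa_{C_{i-1}}$ to $u_{C_i}$. The formulas on the two sides of a connecting saddle of energy $c$ then agree. A side saddle of energy $c$ is adjacent to only one component, so no matching is needed there. Near a minimum of energy $c$, we use $e^{\Lambda_1t}$.

With a partition of unity, extend the result to a smooth function $f_c$ near $V^{-1}(c)$. We keep the formulas $e^{\Lambda_1t}+\text{const}$ and $e^{\Lambda_1\alpha}+\text{const}$ in full neighbourhoods of the points where the spine and the rays meet $V^{-1}(c)$. In these neighbourhoods, Step 1 applies. The rest of $V^{-1}(c)$ is compact, and goodness is an open condition.

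Hence there is an open interval $I_c\ni c$ such that, on $V^{-1}(I_c)$, the function $f_c$ is good at every regular point off the spine, and is given by the model formulas near the spine and the rays.

\paragraph{Step 4: gluing.}
Cover $V(M)$ by finitely many intervals $I_{c_i}$. Let $(\chi_i)$ be a subordinate partition of unity with compact supports. Choose the tubes so thin that each $f_{c_i}$ is given by the model formulas on their intersection with $V^{-1}(\supp\chi_i)$. Put
\[
f=\sum_i\chi_i(V)\,e^{\Lambda f_{c_i}} .
\]
Since $J\chi_i(V)=0$, property (a) holds. Property (b) is immediate from the model formulas, and (c) holds on the ray tubes by Step 1. The closure of the rest of $M\setminus T$ is a compact set of regular points, on which $f_{c_i}$ is good wherever $V\in\supp\chi_i$. For large $\Lambda$, \eqref{eq:exp} gives
\[
\Delta_Lf=\sum_i\chi_i(V)\,\Delta_Le^{\Lambda f_{c_i}}>0
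\]
on this set. This proves (c). \qed

\end{document}
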